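# The cost of dead time in learning finite-range Lindbladians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a local Lindbladian can be estimated efficiently from short-time data. We determine how costly this task can become when every evolution must last at least a dead time $t_0$. All our examples are time independent and have strictly finite range and bounded strength. First, we construct a chain of $n$ qubits, with five-body Hamiltonian terms and single-qubit noise, on which any protocol needs $\epsilon^{-2}\exp[\Omega(t_0\min\{n,t_0\})]$ evolutions to estimate one qubit frequency to accuracy $\epsilon$. Adaptivity, ancillas and quantum memory are allowed. For large $t_0$ and $5\le n\le t_0$, the exponent is optimal up to a constant factor. Second, we consider protocols that prepare and measure a bounded number of qubits per run, with the others maximally mixed. In two or more dimensions, with dissipators on up to four qubits, their worst-case cost at fixed accuracy lies between $\exp\exp[\Omega(t_0/\log t_0)]$ and $\exp\exp[O(t_0)]$. In one dimension it is at most $\exp\exp[O(\sqrt{t_0})]$.

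## I. Introduction

State preparation and readout take time, and a quantum device keeps evolving while they are carried out. The earliest part of a time trace is therefore often inaccessible, although it is the part most directly related to the generator of the dynamics.

Stilck França, Markovich, Dobrovitski, Werner and Borregaard [1] addressed this problem by fitting polynomials to few-qubit time traces and extrapolating to time zero. For finite-range dynamics they reach accuracy $\epsilon$ with $\epsilon^{-2}\operatorname{polylog}(n,1/\epsilon)$ samples, and their first measurement is taken at $t_0=1/\operatorname{polylog}(1/\epsilon)$. Later algorithms work at a sufficiently small constant time [2,3], and the factor $\epsilon^{-2}$ is necessary [2,4]. For closed systems there are also protocols that avoid short times altogether [5,6].

Much less is known about open systems when $t_0$ exceeds the local time scale. A single dephasing qubit shows that the cost can be $e^{\Omega(t_0)}$. The closest many-body result is due to Ivashkov et al. [7], who prove an $e^{\Omega(n)}$ lower bound at coarse time resolution. Their instances have $\Theta(n^\kappa)$ terms of constant size with $\kappa\ge2$, so the dissipation per qubit diverges with $n$. At bounded local strength we know of no earlier bound beyond $e^{\Omega(t_0)}$. One might expect this to be the true cost, because a qubit with bounded couplings would seem able to forget only at a bounded rate.

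In this article we show that this expectation is false. A qubit attached to a chain through one bounded term can lose coherence at a rate proportional to the length of the chain, for every initial state. This gives a superexponential lower bound for all protocols, with an optimal exponent when $n\le t_0$. We then show that the few-qubit traces used in Ref. [1] can lose their dependence on a parameter doubly exponentially fast. For such data, analytic continuation is optimal up to a logarithm in the second exponent.

## II. Results

We work under two assumptions.

1. The device has $n$ qubits in a box of $\mathbb Z^D$. Observables evolve under a time-independent generator $\mathcal L=\sum_X\mathcal L_X$. Each $\mathcal L_X$ is a Lindbladian of completely bounded norm at most $J$, acting on a set $X$ of diameter at most $r$. We call such an $\mathcal L$ *finite range*. The numbers $D,r,J$ are fixed, and the lower bounds require $r$ and $J$ to exceed certain constants.
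2. Each use of the device is an uninterrupted evolution for a chosen time $t\ge t_0$.

For Pauli strings $P,Q$ define the time trace
$$f_{PQ}(t)=2^{-n}\operatorname{tr}\big[Q\,e^{t\mathcal L}(P)\big].$$
As in Ref. [1], a *parameter* is a derivative $f'_{PQ}(0)$, where $P$ and $Q$ have weight at most a constant $w$. The task is to estimate one parameter within $\epsilon$, with probability at least $2/3$.

Our lower bounds concern families
$$\mathcal L_\omega=\mathcal L_0+\tfrac{i\omega}{2}[Z_0,\cdot\,],\qquad \omega\in[0,1].\tag{1}$$
Here $\mathcal L_0$ is known, and only the frequency $\omega$ of qubit $0$ is unknown. Estimating $\omega$ is the same as estimating $f'_{X_0Y_0}(0)$.

An *unrestricted* protocol may apply arbitrary operations to the device and a quantum memory between evolutions. In a *$w$-local* protocol, each run prepares any state on at most $w$ qubits, leaves the others maximally mixed, evolves once, and measures at most $w$ qubits. Both kinds may choose times and operations adaptively. The basic protocol of Ref. [1] is $w$-local.

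The table lists the worst-case number of evolutions at fixed accuracy and large $t_0$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Unrestricted, $5\le n\le t_0$ | $e^{\Omega(nt_0)}$ | $e^{O(nt_0)}$ |
| Unrestricted, $n$ unbounded | $e^{\Omega(t_0^2)}$ | $\exp e^{O(t_0)}$ |
| $w$-local, $D\ge2$, $n$ unbounded | $\exp e^{\Omega(t_0/\log t_0)}$ | $\exp e^{O(t_0)}$ |
| $w$-local, $D=1$, $n$ unbounded | $e^{\Omega(t_0^2)}$ | $\exp e^{O(\sqrt{t_0})}$ |

### A. Dephasing at an extensive rate

Consider a wire of $2m$ fermionic modes, with particle gain on the left half and loss on the right half. Qubit $0$ switches the central bond on or off. If the bond is off, at most $2m$ quantum jumps can ever occur. Any longer record of jumps therefore reveals the qubit's value to the environment with certainty.

Coherence survives only if the current stalls while the bond is on. We choose the couplings so that the no-jump generator is $-m/2$ plus a nilpotent operator. The stalling probability is then at most $e^{-mt/2}$ for $t\ge250m$, uniformly over initial states.

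The physical idea is that of a point-contact detector [8]. In the scattering theory of Averin and Sukhorukov [9], the dephasing rate formally diverges when a qubit switches between perfect reflection and perfect transmission. That theory assumes ideal leads in a prescribed state. Here the leads are finite, local and Markovian, and the learner may prepare and measure them.

The hopping profile is that of perfect state transfer [10], and the nilpotent matrix is the exceptional point studied in Ref. [11]. Ref. [12] studies related exceptional points of open fermionic systems.

### B. Programming a time trace

The second construction treats the factors $|0\rangle\langle1|$ of a Heisenberg operator as tokens. Local dissipators move, split and merge these tokens on a tree. Parallel branches multiply their responses, so many slow oscillators together generate a high frequency.

We embed such a tree in the square lattice. We program it so that the coherence of qubit $0$ is cut off by a factor of the form $\exp(-e^{(t-\tau)/W})$. Finally, we attach $2w+1$ independent copies to that qubit. A $w$-local run leaves at least one copy untouched, and that copy erases the signal.

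The difference between one and two dimensions is related to the complex-time results of Araki [13] and Bouch [14]. The use of branching lattice trees to produce high frequencies goes back to Ref. [14]. For general analytic functions, continuation along a strip is known to lose accurate digits exponentially fast [15]. We show that finite-range dynamics realizes almost all of this instability.

## III. Conclusion and Discussion

These results limit how far the time resolution of Ref. [1] can be relaxed. On large devices, a budget of $N$ evolutions can guarantee success only for $t_0=O(\sqrt{\log N})$. For $w$-local protocols in $D\ge2$, the limit is $t_0=O(\log\log N\cdot\log\log\log N)$, and order $\log\log N$ is attainable at fixed accuracy.

The examples are fine-tuned and not translation invariant. Their dissipation is comparable to their coherent couplings. They do not settle the cases of weak noise, or of two-body Hamiltonians with single-qubit noise.

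The doubly exponential bound applies to $w$-local runs and to the accuracy required of low-weight traces, however these are estimated. It does not exclude other uses of a full classical-shadow record. For unrestricted protocols with $n\gg t_0$, the gap between $e^{\Omega(t_0^2)}$ and a double exponential remains open.

## IV. Methods

We now state the results formally. The constants $c,C>0$ may change between occurrences and depend at most on $D,r,J,w$.

### A. Unrestricted protocols

**Theorem 1.** *Let $n\ge5$, $t_0\ge250$ and $0<\epsilon\le1/3$, and put*
$$m=\min\{\lfloor (n-1)/4\rfloor,\lfloor t_0/250\rfloor\}.$$
*There is a family (1) on a chain of $n$ qubits whose Hamiltonian terms act on at most five consecutive qubits, whose noise acts on single qubits, and whose couplings and rates are at most $2$, with the following properties.*

*(a) For every operator $O$ on the other qubits and every $t\ge250m$,*
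$$\big\|e^{t\mathcal L_\omega}(|0\rangle\langle1|_0\otimes O)\big\|\le e^{-mt/4}\|O\|.$$

*(b) Every unrestricted protocol with dead time $t_0$ needs at least $\epsilon^{-2}e^{mt_0/2}$ evolutions to estimate $\omega$ within $\epsilon$.*

*Conversely, $\epsilon^{-2}e^{Cnt_0}$ evolutions suffice to estimate any parameter of any finite-range Lindbladian on $n$ qubits.*

The chain can be laid along a path through a box in any dimension. Hence the complexity is $\epsilon^{-2}e^{\Theta(nt_0)}$ whenever $t_0\ge250$ and $5\le n\le t_0$. Parts (a) and (b) are proved in Appendix A, and the converse in Appendix D.

### B. Few-qubit protocols

**Theorem 2.** *Fix $w\ge1$. There are $r,J,c,C$, depending only on $w$, such that the following holds for all sufficiently large $L$. The $L\times L$ lattice carries a finite-range family (1), with terms on at most four qubits, whose traces satisfy*
$$|f^{\omega}_{PQ}(t)-f^{0}_{PQ}(t)|\le e^{-cL}\qquad\text{for all }t\ge C\log L\,\log\log L,$$
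*for all $\omega$ and all $P,Q$ of weight at most $w$.*

*Consequently, for $D\ge2$ and large $t_0$, there is such a family for which every $w$-local protocol with dead time $t_0$ needs $\exp\exp(ct_0/\log t_0)$ runs to estimate $\omega$ within $1/3$.*

The proof occupies Appendices B and C. The complementary upper bound uses standard analytic continuation and is proved in Appendix D. It concerns the number of runs only.

**Theorem 3.** *Let $t_0\ge1$ and $0<\epsilon\le1/3$. A $w$-local protocol with dead time $t_0$ can estimate any given parameter of a finite-range Lindbladian within $\epsilon$ using $(1/\epsilon)^{\exp(Ct_0)}$ runs, independently of $n$. For $D=1$, $(1/\epsilon)^{\exp(C\sqrt{t_0})}$ runs suffice.*

## Appendix A: A point contact that does not stall

Throughout the appendices, $\sigma=|0\rangle\langle1|$.

### 1. The model

Order $4m+1$ qubits as
$$1,1',\dots,m,m',\;0,\;m+1,(m+1)',\dots,2m,(2m)'.$$
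Any remaining qubits are idle. The primed qubits supply fermionic signs, in the spirit of Ref. [16]. Put
$$\mu_j=Z_{1'}\cdots Z_{(j-1)'}X_{j'},\qquad c_j=\mu_j\sigma_j.$$
The $c_j$ satisfy the canonical anticommutation relations, and hopping is local:
$$c_j^\dagger c_{j+1}=-iY_{j'}X_{(j+1)'}\sigma_j^\dagger\sigma_{j+1}.$$
The unitary $\tilde\mu_j=\mu_jZ_j$ anticommutes with every $c_k$ and $c_k^\dagger$, so it commutes with all bilinears. Moreover,
$$\sigma_j=\tilde\mu_jc_j,\qquad \sigma_j^\dagger=-\tilde\mu_jc_j^\dagger.\tag{A1}$$

For a $2m\times2m$ matrix $B$, write $\mathsf Q(B)=\sum_{j,k}B_{jk}c_j^\dagger c_k$. Let $S_x,S_y,S_z$ be the matrices of spin $m-\frac12$, so that
$$(S_z)_{jj}=d_j:=m+\tfrac12-j,\qquad (S_x)_{j,j+1}=\tfrac12\sqrt{j(2m-j)}.$$
Set $H_1=\mathsf Q(S_x)/m$. Let $H_0$ be $H_1$ with the bond $(m,m+1)$ removed. The Hamiltonian is
$$\tfrac\omega2Z_0+|0\rangle\langle0|_0\otimes H_0+|1\rangle\langle1|_0\otimes H_1.$$
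Only the central bond depends on qubit $0$, so every term acts on at most five consecutive qubits.

With $\gamma_j=2|d_j|/m$, the jump operators are
$$L_j=\sqrt{\gamma_j}\,\sigma_j^\dagger\quad(j\le m),\qquad L_j=\sqrt{\gamma_j}\,\sigma_j\quad(j>m).$$
Qubit $0$ also has the jump operator $Z_0/\sqrt2$, which multiplies its coherences by $e^{-t}$.

Put $K_b=-iH_b-\frac12\sum_jL_j^\dagger L_j$. Since $\sum_{j\le m}d_j=m^2/2$, we have $\sum_j\gamma_j=2m$ and
$$K_1=\mathsf Q(A)-\frac m2,\qquad A=\frac{S_z-iS_x}{m}.\tag{A2}$$

A *record* $\mathbf j$ of length $k$ consists of times $0<s_1<\dots<s_k<t$ and labels $j_1,\dots,j_k$. We write $\int d\mathbf j$ for the sum over lengths and labels together with the integral over times. Define
$$V_{b,\mathbf j}=e^{(t-s_k)K_b}L_{j_k}\cdots e^{(s_2-s_1)K_b}L_{j_1}e^{s_1K_b}.$$
By the Dyson expansion, the block $\rho_{bb'}={}_0\langle b|\rho|b'\rangle_0$ of a state evolves to
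$$\int V_{b,\mathbf j}\,\rho_{bb'}\,V_{b',\mathbf j}^\dagger\,d\mathbf j.$$
The block $\rho_{10}$ has the additional factor $e^{-t+i\omega t}$, and $\rho_{01}$ has its conjugate. Also, $\int V_{b,\mathbf j}^\dagger V_{b,\mathbf j}\,d\mathbf j=I$.

### 2. Short records are unlikely

**Lemma A.1.** *We have $V_{0,\mathbf j}=0$ for every record of length $k>2m$. For $t\ge250m$, the operator*
$$E=\int_{k\le2m}V_{1,\mathbf j}^\dagger V_{1,\mathbf j}\,d\mathbf j$$
*satisfies $\|E\|\le e^{-mt/2}$.*

*Proof.* Consider the number of particles on the left half minus the number on the right half. It lies in $[-m,m]$, commutes with $K_0$, and increases by one at every jump. This proves the first claim.

Because $(Z-iX)^2=0$, we have
$$e^{\theta(Z-iX)/2}=I+\theta(Z-iX)/2,$$
which has norm at most $1+|\theta|$. Spin $s$ is a subrepresentation of $2s$ spins $\frac12$. In a unitary representation with all spins at most $s$, it follows that
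$$\|e^{\theta(S_z-iS_x)}\|\le(1+|\theta|)^{2s}.$$
The operators $\mathsf Q(S_x),\mathsf Q(S_y),\mathsf Q(S_z)$ form such a representation, with largest weight $m^2/2$. Writing $x=1+t/m$, we obtain
$$\|e^{tK_1}\|\le e^{-mt/2}x^{m^2},\qquad \|e^{\pm sA}\|\le x^{2m}\quad(0\le s\le t).$$

Conjugation acts linearly on the fermions:
$$e^{-sK_1}c_je^{sK_1}=\sum_l(e^{sA})_{jl}\,c_l,\qquad e^{-sK_1}c_j^\dagger e^{sK_1}=\sum_l(e^{-sA})_{lj}\,c_l^\dagger.$$
Using $\|\sum_lv_lc_l\|=\|v\|_2$ and (A1), we find
$$\|e^{-sK_1}L_je^{sK_1}\|\le\sqrt{\gamma_j}\,x^{2m}.$$
The operator $V_{1,\mathbf j}$ equals $e^{tK_1}$ times a product of $k$ such conjugated jumps. Therefore
$$\|E\|\le e^{-mt}x^{2m^2}\sum_{k\le2m}x^{4mk}\frac{(2mt)^k}{k!}\le e^{-mt}\,x^{10m^2}(et)^{2m}.$$
For $t\ge250m$ we have $\log x\le t/(40m)$ and $1+\log t\le t/8$. Each of the last two factors is thus at most $e^{mt/4}$. ∎

Only records of length at most $2m$ contribute to the off-diagonal blocks. The Cauchy–Schwarz inequality gives
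$$\Big\|\int V_{0,\mathbf j}^\dagger\,O\,V_{1,\mathbf j}\,d\mathbf j\Big\|\le\|O\|\,\|E\|^{1/2},$$
which proves Theorem 1(a).

### 3. Proof of Theorem 1(b)

We choose a favourable dilation, as in channel-extension bounds in metrology [17]. Introduce the qutrit state
$$|e_\omega\rangle=e^{-t}\big(e^{i\omega t}|0\rangle+e^{-i\omega t}|1\rangle\big)+\sqrt{1-2e^{-2t}}\,|2\rangle.$$
Define an isometry by
$$U_\omega|b\rangle|\psi\rangle=|b\rangle\int V_{b,\mathbf j}|\psi\rangle\otimes|\mathbf j\rangle\otimes|e_{b,\mathbf j}\rangle\,d\mathbf j.$$
Here $|e_{b,\mathbf j}\rangle=|e_\omega\rangle$ if $b=1$ and $k\le2m$, and $|e_{b,\mathbf j}\rangle=|0\rangle$ otherwise.

Long records do not contribute to the off-diagonal blocks, and $\langle0|e_\omega\rangle=e^{-t+i\omega t}$. Hence $U_\omega$ dilates the evolution for time $t$. Furthermore,
$$I-U_0^\dagger U_\omega=2e^{-2t}(1-\cos\omega t)\,|1\rangle\langle1|_0\otimes E.$$
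For $\omega=3\epsilon$ and any $t\ge t_0$, its norm is at most
$$9\epsilon^2t^2e^{-2t}e^{-mt/2}\le\tfrac1{18}\epsilon^2e^{-mt_0/2}.\tag{A3}$$

Purify the protocol, keeping each chosen time in a register that controls the next isometry. Compare the global states for $\omega=0$ and $\omega=3\epsilon$. Their inner product starts at $1$ and is preserved by the protocol's own operations. Each evolution changes it by at most (A3).

An $\epsilon$-accurate estimate distinguishes the two cases with probability $2/3$. The final states must then have trace distance at least $1/3$. Their inner product therefore has modulus at most $\sqrt8/3<1-1/18$, which requires at least $\epsilon^{-2}e^{mt_0/2}$ evolutions. ∎

## Appendix B: Synthesizing time traces on the square lattice

### 1. Local rules

For a set $S$ of qubits, write $\sigma_S=\prod_{q\in S}\sigma_q$. Let $\mathcal D_X$ be complete depolarization of a set $X$ with $|X|\le4$.

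For nonempty $\alpha,\beta\subseteq X$, the *rule* $\sigma_\alpha\to c\,\sigma_\beta$ on $X$ is the following linear map. It sends $\sigma_\alpha$ to $c\sigma_\beta$ and $\sigma_\alpha^\dagger$ to $\bar c\sigma_\beta^\dagger$. It annihilates every other tensor product of $I,Z,\sigma,\sigma^\dagger$ on $X$, and acts as the identity outside $X$.

A rule preserves Hermiticity and annihilates $I$. The Choi matrix of $\mathcal D_X$ is positive definite. Hence there is an absolute constant $\eta_0\in(0,1]$ such that
$$\gamma(\mathcal D_X-\mathrm{id})+\text{(a sum of rules on $X$)}\tag{B1}$$
is a Lindbladian whenever the amplitudes satisfy $\sum|c|\le\eta_0\gamma$. Fix $\eta=\eta_0/15$.

**Lemma B.1.** *Give each qubit a number $\lambda_q$ with $\operatorname{Re}\lambda_q<0$ and $|\lambda_q|\le1$. Consider rules with $X=\alpha\sqcup\beta$, $|X|\le3$ and $|c|\le\eta\min_{q\in X}|\operatorname{Re}\lambda_q|$. Suppose that each qubit belongs to at most ten rules. Then there is a Lindbladian $\mathcal G$, with bounded terms on the sets $X$ and on single qubits, such that*
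$$\mathcal G(\sigma_S)=\Big(\sum_{q\in S}\lambda_q\Big)\sigma_S+\sum_{\text{rules with }S\cap X=\alpha}c\,\sigma_{(S\setminus\alpha)\cup\beta}\tag{B2}$$
*whenever $|S\cap X|\le2$ for every rule.*

*Proof.* For each rule take (B1) with $\gamma=|c|/\eta_0$. Add the collective dephasing $-\frac\gamma8[Z_X,[Z_X,\cdot\,]]$, where $Z_X=\sum_{q\in X}Z_q$. If $|S\cap X|=k$, the resulting damping rate of $\sigma_S$ is
$$\gamma\big(\mathbf 1_{k>0}+k^2/2\big)=\tfrac32\gamma k\qquad(k=0,1,2).$$
The damping is therefore additive over the qubits of $S$. The total assigned to qubit $q$ is at most $15(\eta/\eta_0)|\operatorname{Re}\lambda_q|=|\operatorname{Re}\lambda_q|$. Single-qubit dephasing supplies the remainder, and a $Z_q$ field supplies $\operatorname{Im}\lambda_q$. ∎

### 2. Trees

Fix an integer $a\ge2$, and put
$$u_\pm=\frac\eta4\Big(\pm i-\frac1a\Big),\qquad \theta=\frac{\eta^2}{4a},\qquad M=\lfloor e^a\rfloor.$$
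We use the same symbol for a qubit and its operator $\sigma$. Our rooted trees have three kinds of nodes.

An *oscillator* is a leaf consisting of one qubit $b_v$, with $\lambda=u_+$ or $\lambda=u_-$. Its start operator is $s_v=b_v$.

Every other node has two qubits $o_v,b_v$, both with $\lambda=-1$. It carries numbers $|\beta_v|\le1$ and $|\delta_v|\le\eta$, and a coupling $\theta_v\in\{\theta,\eta\}$. The coupling must be $\theta$ if a child is an oscillator. The start operator is $s_v=o_v+\beta_vb_v$. The node has the rule $o_v\to\delta_vb_v$, and further rules according to its kind:

- A *sum node* has at most two children. For each child $c$ it has the rules $o_v\to\theta_vs_c$ and $b_c\to\theta_vb_v$.
- A *product node* has two children $c,c'$. It has the rules $o_v\to\theta_vs_cs_{c'}$ and $b_cb_{c'}\to\theta_vb_v$.

Right-hand sides are expanded into monomials, with one rule for each. Every qubit belongs to at most seven rules. Nodes with one child are sum nodes.

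The *configurations* of a subtree are defined recursively. An oscillator has the single configuration $b_v$. Any other node has $o_v$, $b_v$, and intermediate configurations. An intermediate configuration is a configuration of one child at a sum node, and a product of configurations of both children at a product node.

No configuration contains a qubit of a node together with a qubit of its child. Thus (B2) applies to every configuration, and the span of the configurations is invariant.

Let $\mathcal G_v$ be the generator (B2) of the subtree at $v$. Its *response* $g_v(t)$ is the coefficient of $b_v$ in $e^{t\mathcal G_v}(s_v)$. An oscillator has response $e^{u_\pm t}$.

**Lemma B.2.** *Put $h_v=\sum_cg_c$ at a sum node and $h_v=g_cg_{c'}$ at a product node. Then*
$$(\partial_t+1)^2g_v=\theta_v^2h_v,\qquad g_v(0)=\beta_v,\qquad g_v'(0)+g_v(0)=\delta_v.\tag{B3}$$

*Proof.* The coefficient of $o_v$ is $e^{-t}$. Apart from the rules that feed $b_v$, the generator acts on intermediate configurations as the direct sum of the $\mathcal G_c$, or as $\mathcal G_c\otimes\mathrm{id}+\mathrm{id}\otimes\mathcal G_{c'}$. Variation of constants gives
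$$g_v'(t)=-g_v(t)+\delta_ve^{-t}+\theta_v^2\int_0^te^{-(t-s)}h_v(s)\,ds,$$
and (B3) follows. ∎

### 3. The layout

For a polynomial $p$, put $\|p\|=\max_k\eta^{-k}|p^{(k)}(0)|$. Then $\|p'\|\le\eta\|p\|$.

**Proposition B.3.** *There is an absolute constant $C_1\ge1$ with the following property. Suppose that polynomials $p_x^\pm$, for $0\le x<M$, have degree at most $3M$ and satisfy $\|p_x^\pm\|\le a^{-C_1(x+1)}$. Then*
$$g(t)=e^{-t}\sum_\pm\sum_{x=0}^{M-1}e^{xu_\pm t}p_x^\pm(t)\tag{B4}$$
*is the response of a tree. The tree can be placed in a square of side $O(M)$ in $\mathbb Z^2$, with $O(1)$ nodes per site and adjacent nodes at distance at most one.*

*Proof.* The root is a sum node at the origin, with one subtree for each sign. The two subtrees are overlaid. We describe one and omit the sign. Write $x=ja^2+k$ with $0\le k<a^2$.

**Geometry.** A *trunk* of sum nodes runs from the origin along the positive horizontal axis. For each occurring $j$, it branches at $(ja,0)$ to a product node $\pi_j$ on the same site.

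The first child of $\pi_j$ is a *comb* with $ja^2$ oscillators. Its spine is a path of $ja$ nodes running downwards from $(ja,-1)$. Each spine node carries a horizontal path of $a$ nodes in the strip $[ja,(j+1)a)$, and each of these carries an oscillator. All comb nodes with two children are product nodes. For $j=0$ the comb is omitted and $\pi_0$ is a sum node.

The other child of $\pi_j$ starts a *column* of sum nodes running upwards from $(ja,0)$. At height $x=ja^2+k$, the column branches to *row $x$*, which runs to the right. The first $k$ nodes of this row are product nodes, each carrying one oscillator. The row ends with a *tail*, a path of $3M+1$ sum nodes.

Rows have distinct heights, columns have distinct abscissae, and combs occupy disjoint strips. This proves the geometric claims. We use the coupling $\eta$ on tails and $\theta$ everywhere else.

**Combs.** We fix the comb parameters from the leaves upwards. Suppose that a node has $\ell$ oscillators below it and that $h_v=\alpha e^{\ell ut}$ with $|\alpha|\le1$. Choose the initial conditions in (B3) so that
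$$g_v=\theta^2(\ell u+1)^{-2}h_v.$$
Since $|\ell u+1|\ge1/2$, this choice has $|\beta_v|\le4\theta^2\le1$ and $|\delta_v|\le2\theta^2\le\eta$. It is therefore allowed, and the induction continues.

Comb $j$ thus has response $\alpha_je^{ja^2ut}$, where
$$|\alpha_j|^{-1}\le\Big(\frac{ja^2+1}\theta\Big)^{2ja}\Big(\frac{a+1}\theta\Big)^{2ja^2}.\tag{B5}$$

**Other nodes.** We fix the remaining parameters from the root downwards. Assign $g$ to the root. A node that has been assigned a function takes $\beta_v,\delta_v,h_v$ from (B3).

A sum node passes the term of $h_v$ labelled $x$ to the child leading to row $x$. A product node divides $h_v$ by the response of its comb or oscillator, and passes the quotient to its other child.

At every stage, term $x$ has the form $e^{-t}e^{\ell ut}p(t)$. Here $\ell=x$ up to and including $\pi_j$, then $\ell<a^2$, and finally $\ell=0$ on the tail.

Outside the tail, (B3) replaces $p$ by $\theta^{-2}(\partial_t+\ell u)^2p$. This multiplies its norm by at most $((\ell+1)/\theta)^2$. On the tail, $p$ is replaced by $\eta^{-2}p''$. This does not increase the norm, and it gives $h_v=0$ at the last node, as required.

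Before its tail, term $x$ meets $ja+3$ nodes with $\ell=x$ and at most $2x+1$ further nodes. Its norm therefore grows by at most
$$|\alpha_j|^{-1}\Big(\frac{x+1}\theta\Big)^{2ja+6}\Big(\frac{a^2}\theta\Big)^{4x+2}\le a^{C(x+1)}.$$
Here we used (B5) and $ja\log(x+1)\le ja^2\le x$.

At each of these nodes, $|\beta_v|$ and $|\delta_v|$ are consequently at most
$$2\sum_{x\ge0}(x+1)\,a^{(C-C_1)(x+1)}.$$
This is at most $\eta$ if $C_1$ is large enough, so all parameters are allowed. By uniqueness in (B3) and induction from the leaves, every node has its assigned response. ∎

## Appendix C: Choice of the trace and proof of Theorem 2

### 1. Coupling a tree to qubit 0

Take a tree with root $v$ and response $g$. Add a flag qubit $F$, and let $X=\{0,F,o_v,b_v\}$. For a number $\kappa\in[1,2]$, add to $\mathcal G$ the term (B1) on $X$, with $\gamma=5/\eta_0$ and the rules
$$\sigma_0\to-\kappa\sigma_0+\sigma_0\sigma_Fs_v,\qquad \sigma_0\sigma_Fb_v\to\sigma_0.$$
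The amplitudes sum to at most $5$ in modulus, so the result is a Lindbladian. It commutes with $[Z_0,\cdot\,]$.

Starting from $\sigma_0$, the evolution stays in the span of $\sigma_0$ and of $\sigma_0\sigma_F$ times tree configurations. The flag prevents the tree from being started twice. All these monomials meet $X$, so the new depolarization damps all of them at the same rate $\gamma$.

The coefficient of $\sigma_0$ is therefore $f(t)=e^{-\gamma t}\phi(t)$, where $\phi(0)=1$ and $\phi'=-\kappa\phi+g*\phi$. With hats denoting Laplace transforms,
$$\hat\phi(z)=\frac1{z+\kappa-\hat g(z)}.\tag{C1}$$

**Proposition C.1.** *Put $W=24C_1\eta^{-1}\log a$. For all sufficiently large $a$, one can choose $\kappa$ and a tree as in Proposition B.3 such that $|f(t)|\le2e^{-M}$ for all $t\ge2aW$.*

*Proof.* **The target.** Put
$$\nu=e^{-a/4},\qquad \chi(t)=\exp\big(\nu-\nu e^{t/W}\big),\qquad \phi_*(t)=e^{-t-t/(2W)}\chi(t).$$
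Choose $\kappa=1+(\frac12+\nu)/W$. In view of (C1), we want $\hat g$ to approximate
$$G(z)=z+\kappa-1/\hat\phi_*(z).$$
We use the variables $\zeta=z+1+1/(2W)$ and $s=-W\zeta$. Then $\hat\phi_*(z)=\hat\chi(\zeta)$, and the line $\operatorname{Re}z=-1$ is the line $\operatorname{Re}s=-\frac12$.

For $\operatorname{Re}z\ge-1$, integration by parts gives $\zeta\hat\chi=1+\widehat{\chi'}$, with
$$|\widehat{\chi'}|\le e^\nu\int_\nu^\infty(\nu/y)^{1/2}e^{-y}\,dy\le e^\nu\sqrt{\pi\nu}<\tfrac12.$$
Two further integrations by parts give $\widehat{\chi'}=-\nu/(W\zeta)+O(|\zeta|^{-2})$. Hence $G$ is analytic and $O(1/|z|)$ in this half-plane.

Substitute $y=\nu e^{t/W}$ in $\hat\chi$ and use the series for the incomplete gamma function [18]. This yields
$$\zeta\hat\chi=A(s)-B(s),$$
where
$$A(s)=\sum_{k\ge0}\frac{\nu^k}{(s+1)\cdots(s+k)},\qquad B(s)=e^\nu\nu^{-s}\,\Gamma(1+s).$$
For $\operatorname{Re}z\le-1$, we have $|A-1|\le1/4$ and $A=1+\nu/s+O(|s|^{-2})$. Thus $G_0=z+\kappa-\zeta/A$ is analytic and $O(1/|z|)$ in that half-plane.

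On the common boundary, $G-G_0$ equals
$$R=-\frac{\zeta B}{A(A-B)}.$$
Close the Cauchy integral of $G$ to the right and that of $G_0$ to the left. We obtain
$$G(z)=\frac1{2\pi i}\int_{-1-i\infty}^{-1+i\infty}\frac{R(\lambda)}{z-\lambda}\,d\lambda,\qquad\operatorname{Re}z>-1.\tag{C2}$$

**Bending the contour.** Let $Y=W\eta M/4$. Consider the region
$$s=-\tfrac12+p\pm iy,\qquad y\ge0,\qquad 0\le p\le\min\{y,Y\}/a.$$
For $\operatorname{Re}\tau>0$, Stirling's inequality [18] states that
$$|\Gamma(\tau)|\le\sqrt{2\pi}\,|\tau|^{\operatorname{Re}\tau-1/2}\,e^{-\pi|\operatorname{Im}\tau|/2}\,e^{1/(6|\tau|)}.$$
In our region it gives $|\Gamma(1+s)|\le4(1+2y)^pe^{-\pi y/2}$.

We also have $\nu^{-p}\le e^{y/4}$. Since $\log(1+2y)/y$ is decreasing, for large $a$ we get
$$p\log(1+2y)\le\frac ya\log(1+2Y)\le1.1\,y.$$
It follows that $|B|\le5e^{-a/8}e^{-y/5}$. So $R$ has no pole in the region, and there
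$$|R|\le Ce^{-a/8}e^{-y/6}.\tag{C3}$$
In particular, (C2) gives $|G|\le1/2$ on $\operatorname{Re}z\ge0$.

We may now move the contour in (C2) to the two segments $\lambda=-1+\xi u_\pm$, $0\le\xi\le M$, continued by vertical rays. On the segments $y=W\eta\xi/4$, so $e^{-y/6}=a^{-C_1\xi}$. For $\operatorname{Re}z\ge0$, the rays contribute at most $Ca^{-C_1M}\le e^{-M}/2$.

The piece $x\le\xi\le x+1$ contributes the Laplace transform of $e^{-t}e^{xu_\pm t}\psi_x^\pm(t)$, where
$$\psi_x^\pm(t)=\pm\frac{u_\pm}{2\pi i}\int_0^1R\big(-1+(x+\vartheta)u_\pm\big)\,e^{\vartheta u_\pm t}\,d\vartheta.$$
By (C3) and $|u_\pm|\le\eta/2$, for large $a$ we have
$$|(\psi_x^\pm)^{(k)}(0)|\le a^{-C_1(x+1)}(\eta/2)^k.$$

Let $p_x^\pm$ be the Taylor polynomial of $\psi_x^\pm$ of degree $3M$. These polynomials satisfy the hypotheses of Proposition B.3.

The $k$th Taylor term has Laplace transform $(\psi_x^\pm)^{(k)}(0)/(z+1-xu_\pm)^{k+1}$. On $\operatorname{Re}z\ge0$, all discarded terms together therefore contribute at most $2M\,8^{-M}\le e^{-M}/2$. The response (B4) thus satisfies
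$$|\hat g-G|\le e^{-M}\qquad\text{on }\operatorname{Re}z\ge0.$$

**Returning to the time domain.** On $\operatorname{Re}z\ge1$, we have $|z+\kappa|\ge2$ and $|G|,|\hat g|\le1$. Hence $\hat\phi$ has no pole there, and
$$|\hat\phi-\hat\phi_*|\le\frac{4e^{-M}}{|z+\kappa|^2}.$$
Laplace inversion along $\operatorname{Re}z=1$ gives $|\phi(t)-\phi_*(t)|\le e^{t-M}$. Since $\gamma\ge1$, we conclude that
$$|f(t)|\le e^{-M}+\chi(t).$$
For $t\ge2aW$ we have $\nu e^{t/W}\ge e^{7a/4}\ge M+1$, so $\chi(t)\le e^{-M}$. ∎

### 2. Proof of Theorem 2

Attach $2w+1$ disjoint copies of the flag and tree to qubit $0$, and let $\mathcal L_0$ be the sum of their generators. Overlay the layouts and replace each site by a block of qubits of constant size.

The result has range and strength bounded in terms of $w$, and it fits in a square of side $O(M)$. We can therefore choose $a=\log L-O(1)$, so that $M\ge cL$ and $2aW\le C\log L\log\log L$. Unused qubits are idle.

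The generator of copy $k$ commutes with $[Z_0,\cdot\,]$. It therefore maps $\sigma_0\otimes O$ to $\sigma_0\otimes\mathcal M_k(O)$, where $\mathcal M_k$ acts only on that copy. Consequently,
$$e^{t\mathcal L_\omega}\Big(\sigma_0\otimes\bigotimes_kP_k\Big)=e^{i\omega t}\,\sigma_0\otimes\bigotimes_ke^{t\mathcal M_k}(P_k).\tag{C4}$$
Each $e^{t\mathcal M_k}$ contracts the operator norm, because the generator of a single copy is a Lindbladian. The normalized trace of $e^{t\mathcal M_k}(I)$ is $f(t)$.

Let $P,Q$ have weight at most $w$. If $P$ acts on qubit $0$ as $I$ or $Z$, then $f_{PQ}^\omega$ does not depend on $\omega$.

Otherwise, expand that factor in $\sigma_0$ and $\sigma_0^\dagger$, and apply (C4) and its adjoint. At least one copy meets neither $P$ nor $Q$. It contributes the factor $f(t)$ or its conjugate, and every other copy contributes a factor of modulus at most one. Hence $|f_{PQ}^\omega(t)|\le|f(t)|$.

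In both cases, Proposition C.1 gives
$$|f_{PQ}^\omega(t)-f_{PQ}^0(t)|\le4e^{-M}\qquad(t\ge2aW).$$
This proves the first assertion.

For the second, expand the input state and the measured marginal of a $w$-local run in Pauli strings. The outcome distributions for $\omega=0$ and $\omega=1$ differ in total variation by at most $4\cdot16^we^{-M}$, whatever settings are chosen.

These errors add over adaptive runs. An estimate within $1/3$ distinguishes the two values, so $\Omega(e^M)$ runs are necessary. Finally, take $L=\lfloor\exp(ct_0/\log t_0)\rfloor$ with $c$ small enough. For $D>2$, use one plane of the lattice. ∎

## Appendix D: Upper bounds

Any $f_{PQ}(t)$ is the mean of a $\pm1$ variable obtained in one run. Prepare a uniformly random state from a product eigenbasis of $Q$, evolve, measure $P$, and multiply the outcome by the input eigenvalue. This run is $w$-local when $P$ and $Q$ have weight at most $w$.

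### 1. The converse in Theorem 1

Regard superoperators as matrices in the Pauli basis, with the spectral norm. Then $\|\mathcal L\|\le\Lambda:=Cn$, where we take $\Lambda\ge1$. Put $s=1/(4\Lambda)$.

Estimating every entry gives matrices $F_1,F_2$ within $\delta$ of $e^{t_0\mathcal L}$ and $e^{(t_0+s)\mathcal L}$. This succeeds with probability $2/3$ using $e^{O(n)}\delta^{-2}$ runs.

Take $\delta=\epsilon e^{-\Lambda t_0}/(40\Lambda)$. Then $\|F_1^{-1}\|\le2e^{\Lambda t_0}$, and so
$$\|F_2F_1^{-1}-e^{s\mathcal L}\|\le\|F_2-e^{s\mathcal L}F_1\|\,\|F_1^{-1}\|\le5\delta e^{\Lambda t_0}=\frac{s\epsilon}2.$$
Both $F_2F_1^{-1}$ and $e^{s\mathcal L}$ lie within $1/2$ of the identity, where the logarithm series is $2$-Lipschitz. Thus $s^{-1}\log(F_2F_1^{-1})$ is within $\epsilon$ of $\mathcal L$. ∎

### 2. Proof of Theorem 3

A local term annihilates any operator supported away from it. After $k$ terms have acted on $P$, the support has size $O(k+1)$. Counting products of terms gives $\|\mathcal L^k(P)\|\le C^kk!$. Hence $\|e^{z\mathcal L}(P)\|\le2$ for $|z|\le4h$, where $h$ is a small constant.

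For $D=1$ we refine this count, following Araki [13]. Let $\Omega_\ell$ be the set of sites within distance $\ell r$ of the support of $P$. It contains $O(\ell+1)$ terms. Only $O(1)$ terms cross its boundary, and these lie in $\Omega_{\ell+1}$. Therefore $\|e^{z\mathcal L}(P)\|\le\sum_\ell y_\ell(|z|)$, where
$$y_\ell'=C(\ell+1)y_\ell+Cy_{\ell-1},\qquad y_\ell(0)=\delta_{\ell0},\qquad y_{-1}=0.$$
The solution is $y_\ell(s)=e^{Cs}(e^{Cs}-1)^\ell/\ell!$. In this case we take $h=\sqrt{t_0}$.

The map $e^{t\mathcal L}$ is a contraction for $t\ge0$. In both cases, therefore,
$$|f_{PQ}(t+z)|\le B\qquad(t\ge0,\ |z|\le4h),$$
with $B=2$ in general and $B=\exp(e^{C\sqrt{t_0}})$ for the one-dimensional choice. Also, $|f_{PQ}'(t)|\le C$ for $t\ge0$.

Estimate $f_{PQ}$ within $\delta$ on a grid of spacing $\delta$ in $[t_0,t_0+2h]$. This takes $\operatorname{poly}(t_0,1/\delta)$ runs. Choose any finite-range Lindbladian that agrees with these estimates within $\delta$, and output its parameter.

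Let $F$ be the difference between its trace and the true trace, divided by $2B$. Then $|F|\le C\delta$ on the sampled interval, and $|F|\le1$ within distance $4h$ of $[0,\infty)$.

Apply the two-constants theorem to the disc of radius $4h$ about $t_0+h$, slit along the sampled interval. It gives $|F|\le(C\delta)^{c}$ on the concentric disc of radius $h$. By scale invariance, $c$ is an absolute constant.

Hadamard's three-circles theorem, with radii $h,2h,4h$, lets us move this small disc left by up to $h$ at the price of halving the exponent. After at most $t_0/h+2$ moves it is centred at zero. By Cauchy's estimate, the error in the parameter is at most
$$\frac{2B}{h}\,(C\delta)^{c\,2^{-t_0/h-2}}.$$
It therefore suffices to take $\log(1/\delta)=C\,2^{t_0/h}\log(B/\epsilon)$. Substituting the two choices of $h$ and $B$ proves both bounds. ∎
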